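# Exact compact formulations for two-stage robust scheduling and network flows with correlated demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage robust problems in which the second stage is an uncapacitated minimum cost flow and the demand ranges over a polytope defined by bounds on its entries and on their differences. We assume that the second stage costs are integers and that the feasible dual prices are bounded by a polynomial in the number of nodes. We prove that the fully adjustable problem then has an exact linear formulation of polynomial size, whatever the magnitude of the demands. Some assumption on the costs is necessary: without one, the worst-case cost is NP-hard to compute and may require $2^{\Omega(\sqrt N)}$ inequalities on $N$ nodes. As an application, robust shift scheduling with budgeted and correlated deviations has an exact compact formulation when the reallocation costs are polynomially bounded integers or take a bounded number of distinct values. Under either assumption on the capacities, the same holds for the feasible supplies of a transshipment over time with arbitrary rational transit times.

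*Keywords:* Shift scheduling; Two-stage robust optimization; Extended formulations; Flows over time

## 1. Introduction

A call center fixes its work shifts before it knows how many agents will be needed. Once the demand is observed, agents are moved between front and back office, at a cost. Mattia, Rossi, Servilio and Smriglio [19] model this practice as a two-stage robust program. Their experiments show that bounding the change of the deviation between consecutive periods reduces the price of protection. This correlation, however, leaves them without a compact formulation. They use exponentially many Benders inequalities, and their bound for solving even the linear relaxation is pseudo-polynomial in the deviations.

The difficulty is typical. Two-stage problems with uncertain right-hand sides are strongly NP-hard [20], and separation is NP-hard already for network flows [2]. The usual way to obtain a compact model is to make the second stage an affine function of the data [4]. This is exact in some special settings [1,5,13], but it fails for correlated deviations even with two periods. A fast separation algorithm would not settle the matter either, since the matching polytope has one and admits no compact formulation [22].

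Difference constraints can be treated exactly by introducing a variable for each possible value of each demand, as in labeling problems [15] and time-expanded networks [23]. The resulting models are pseudo-polynomial. They have been condensed approximately [10], and exactly when a short list of relevant values is known in advance [6,7]. In our setting a worst-case demand is a signed sum of the input bounds, and there may be exponentially many such sums.

We show that an exact compact formulation nevertheless exists. We allow any system of difference constraints, so that demands may be correlated across queues as well as across time, and any uncapacitated flow network in the second stage.

1. Suppose that the network has $N$ nodes, integer costs, and feasible dual prices bounded by $P$. Then the worst-case cost has an exact linear formulation whose size is polynomial in $N$ and $P$ and independent of the demand data (Theorem 2).
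2. The dependence on $P$ cannot be replaced by a polynomial in $\log P$. This lower bound needs no complexity assumption (Theorem 17).
3. The model of [19], including its cardinality constraint, has an exact compact formulation if the reallocation costs are polynomially bounded integers or take a bounded number of values (Theorem 14). The case study in [19] uses two values.
4. Under the same assumptions on the capacities, the polytope of feasible supplies for transshipments over time has a compact formulation (Corollary 15). This polytope underlies the algorithm of Hoppe and Tardos [12]. To our knowledge, no polynomial-size formulation was known for arbitrary transit times, even with unit capacities.

The formulation does not store the distribution of a demand. It stores only the distributions of its binary prefixes modulo a small prime. Such a sketch nearly determines a distribution that is concentrated near a few points. We prove that a solution whose distributions are not concentrated loses more objective value than the sketching error can return to it. This is why the formulation is exact.

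Sketching a dyadic hierarchy is an idea from sparse recovery in earth mover distance [14], and hashing modulo primes is classical [17]. We also use lattice arguments [18,24], lift-and-project [3] and the decomposition of Frank and Tardos [11]. The lower bound adapts the counting networks of Zadeh [25] and of Disser and Skutella [8].

Section 2 presents the model. Section 3 builds the formulation and Section 4 proves that it is exact. Applications follow in Section 5, the lower bound in Section 6, and conclusions in Section 7.

## 2. Flexible shift scheduling with network recourse

### 2.1. The call center model

In [19] there are $m$ periods, a shift matrix $A$ and nominal staffing levels $\tilde b$. A schedule $x\in X$ provides the coverage $s=Ax$. The set $U_{\Gamma\Delta}$ consists of the vectors $b=\tilde b+\delta$, where $\delta\in\mathbb Z^m$ has at most $\Gamma$ nonzero entries and

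$$|\delta_t|\le D_t\quad(1\le t\le m),\qquad |\delta_t-\delta_{t-1}|\le\Delta(t)\quad(2\le t\le m).$$

The bounds are nonnegative integers. The set $U_\Delta$ is the case $\Gamma=m$. Given understaffing and overstaffing costs $w^u_t,w^o_t>0$, one minimizes the cost of the shifts plus

$$\max_{b\in U_{\Gamma\Delta}}\ \sum_{t=1}^m\big(w^u_t(b_t-s_t)^++w^o_t(s_t-b_t)^+\big).\tag{1}$$

**Example 1.** Take $m=\Gamma=2$, $D_1=D_2=\Delta(2)=2$, unit costs and $s-\tilde b=(-1,1)$. The value of (1) is $4$. Under affine rules the cost of each period is affine in $\delta$. Now
$$(\tfrac23,-\tfrac23)=\tfrac23(2,0)+\tfrac13(-2,-2)=\tfrac23(0,-2)+\tfrac13(2,2),$$
so both affine costs are at least $7/3$ at this point. Hence affine rules pay at least $14/3$ in some realization.

### 2.2. The general second stage

Let $V$ be a set of $N$ nodes and let $0$ be an additional node, with $b_0=y_0=0$. Given arc sets $E$ and $F$ on $V\cup\{0\}$, put

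$$U=\{b\in\mathbb R^V: b_w-b_v\le\tau_e,\ e=(v,w)\in E\},$$
$$Y=\{y\in\mathbb R^V: y_w-y_v\le c_{vw},\ (v,w)\in F\}.$$

Throughout, both sets are nonempty and bounded, and there are no loops or parallel arcs. The second stage is a minimum cost flow on $F$ with net inflow $b_v-s_v$ at each $v\in V$. By duality its worst-case cost is

$$W(s)=\max_{b\in U,\ y\in Y}\ y\cdot(b-s).\tag{2}$$

The model with $U_\Delta$ has only the arcs $(0,t)$ and $(t,0)$ in $F$, with costs $w_t^u$ and $w^o_t$. Further arcs can represent transfers between skills or postponed work. If understaffing and overstaffing are allowed at every node at unit cost at most $P$, then $Y\subseteq[-P,P]^V$.

A *formulation* of $W$ is a linear system, possibly with additional continuous variables, whose projection is $\{(s,\lambda):\lambda\ge W(s)\}$. Its *size* is its number of variables and constraints. It can replace the Benders inequalities in any first stage problem.

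**Theorem 2.** *Let $\tau$ be rational, let $c$ be integer, and let $Y\subseteq[-P,P]^V$ for an integer $P\ge1$. Then $W$ has a formulation of size polynomial in $N$ and $P$. It can be constructed in time polynomial in $P$ and the length of the input.*

The proof is completed in Section 4.4.

### 2.3. Worst-case realizations

Let $\mathcal Y=Y\cap\mathbb Z^V$ and $h(y)=\max_{b\in U}y\cdot b$. By total unimodularity, $W(s)=\max_{y\in\mathcal Y}(h(y)-s\cdot y)$. Both $U$ and $\mathcal Y$ are closed under the componentwise maximum $\vee$ (join) and minimum $\wedge$ (meet). Comparing the two sides coordinate by coordinate gives

$$(y\vee y')\cdot(b\vee b')+(y\wedge y')\cdot(b\wedge b')\ge y\cdot b+y'\cdot b'.\tag{3}$$

Thus $h$ is supermodular. The maximizers of $y\cdot b$ over $U$ are closed under $\wedge$, so they have a least element $b^y$, which is a vertex of $U$. We fix the constants

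$$\eta=\frac1{2N},\qquad C=2NP,\qquad J=4N^2P.$$

**Lemma 3.** *Let $y\in\mathcal Y$.*

*(a) For all $b\in U$ and $v\in V$, we have $b^y_v-b_v\le h(y)-y\cdot b$.*

*(b) For every $\eta'\in[0,2\eta]$ there is $f\in[0,C]^E$, supported on arcs that are tight at $b^y$, with net inflow $y_v-\eta'$ at every $v\in V$.*

**Proof.** Write $b-b^y=\int_0^\infty(\mathbf 1_{S_\theta}-\mathbf 1_{T_\theta})\,d\theta$, where $S_\theta=\{v:b_v-b^y_v>\theta\}$ and $T_\theta=\{v:b^y_v-b_v>\theta\}$. If $(v,w)$ is tight at $b^y$, then $b_w-b_w^y\le b_v-b^y_v$. Hence $\mathbf 1_{S_\theta}$ and $-\mathbf 1_{T_\theta}$ are feasible directions at $b^y$.

Optimality gives $y\cdot\mathbf 1_{S_\theta}\le0$. Since $b^y$ is the least maximizer and $y$ is integer, $y\cdot\mathbf 1_{T_\theta}\ge1$ whenever $T_\theta\neq\emptyset$. Integration proves (a).

As $\eta'|T_\theta|\le1$, the same argument shows that $b^y$ maximizes $(y-\eta'\mathbf 1)\cdot b$. Take an optimal dual flow and cancel its directed cycles. Each entry is then at most $\sum_v|y_v-\eta'|\le C$. □

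## 3. The compact formulation

Until Section 4.4 we assume that $\tau$ is integer and $U\subseteq[0,2^L-1]^V$ for an integer $L\ge1$. Let $I=\{0,\dots,2^L-1\}$. Then $b^y\in I^V$. For a measure $\mu$ on $I$ we write $\mu[\varphi]=\sum_t\varphi(t)\mu(t)$.

### 3.1. Sketches

For $0\le k<L$, the *cell* of level $k$ and index $q$ is $\{t\in I:\lfloor t/2^k\rfloor=q\}$.

**Definition 4.** The *sketch* of a signed measure $\mu$ on $I$ modulo a prime $p$ is the list of numbers
$$\mu\{t:\lfloor t/2^k\rfloor\equiv j \pmod p\},\qquad 0\le k<L,\quad 0\le j<p.$$

Let $B\subseteq I$ be nonempty, let $d(t)$ be the distance from $t$ to $B$, and let $\Lambda$ be a positive integer. A cell of level $k$ and index $q$ is *near* if $|q-\lfloor\beta/2^k\rfloor|\le\Lambda$ for some $\beta\in B$. The points of all other cells of that level satisfy $d(t)>\Lambda2^k$. A prime is *good* if, at each level, the indices of the near cells have distinct residues.

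**Lemma 5.** *At most $L^2|B|^2(4\Lambda+1)$ primes are not good. If $p$ is good and $\varphi$ is 1-Lipschitz on $I$, there is a function $\tilde\varphi$ such that $\mu[\tilde\varphi]$ is a linear function of the sketch of $\mu$, and*
$$|\varphi(t)-\tilde\varphi(t)|\le\frac4\Lambda\,d(t)\qquad(t\in I).$$

**Proof.** At each of the $L$ levels, the differences of near indices take at most $|B|^2(4\Lambda+1)$ values. Each nonzero difference has at most $L$ prime divisors. This proves the first claim.

Put $a_k(q)=\varphi(2^kq)-\varphi(2^{k+1}\lfloor q/2\rfloor)$. Then $|a_k(q)|\le2^k$ and $\varphi(t)=\varphi(0)+\sum_ka_k(\lfloor t/2^k\rfloor)$. Define
$$\tilde\varphi(t)=\varphi(0)+\sum_k\ \sum_{q\text{ near at level }k}a_k(q)\,\mathbf 1\big[\lfloor t/2^k\rfloor\equiv q \pmod p\big].$$
If the cell of $t$ at level $k$ is near, the terms of level $k$ in the two expansions agree. Otherwise they differ by at most $2^{k+1}$, and $\Lambda2^k<d(t)$. Summing over these levels gives the bound. □

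### 3.2. Local systems

The next definition imitates a random choice of $y\in\mathcal Y$, together with $b^y$ and the flow of Lemma 3(b). Consistency between nodes and arcs is imposed only on sketches.

**Definition 6.** A *local system* modulo $p$ consists of a mass $\omega\ge0$ and the following nonnegative measures.

- For $v\in V$ and each integer $a\in[-P,P]$, a measure $\nu_{v,a}$ on $I$. We put $\nu_v=\sum_a\nu_{v,a}$ and let $\nu_0$ be the mass $\omega$ placed at $0$.
- For $e=(v,w)\in E$, measures $\psi_e\le\mu_e$ on $I^2$. Here $\mu_e$ is supported on the pairs $(t,t')$ with $t'-t\le\tau_e$, and $\psi_e$ on those with $t'-t=\tau_e$. First and second marginals carry the superscripts $v$ and $w$.

For every integer $a$ put $\xi_{v,a}=\sum_{a'\ge a}\nu_{v,a'}(I)$ and $\xi_{0,a}=\omega\,\mathbf 1[a\le0]$. We require:

(L1) $\nu_v(I)=\omega$, and $\mu_e^v$ has the same sketch as $\nu_v$ for each end $v$ of each arc $e\in E$;

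(L2) $\xi_{w,a}\le\xi_{v,a-c_{vw}}$ for $(v,w)\in F$ and $|a|\le P$;

(L3) for each $v\in V$, the following signed measure has sketch zero:
$$\sigma_v=C\sum_{e\text{ into }v}\psi_e^v-C\sum_{e\text{ out of }v}\psi_e^v-\sum_a(a-\eta)\nu_{v,a}.$$

The *summary* of the system consists of $\omega$, the vector $\xi=(\xi_{v,a})_{v\in V,|a|\le P}$, the sketches of the $\nu_v$, and
$$\pi=\sum_{v,a,t}a\,t\,\nu_{v,a}(t).$$

Every positive integer has a binary prefix equal to $1$. Hence (L1) forces $\mu_e^0=\nu_0$, and there is no sketching error at node $0$. By (L2), the *threshold vectors*
$$y^\xi_v(\theta)=\max\{a:\xi_{v,a}>\theta\},\qquad0\le\theta<\omega,$$
belong to $\mathcal Y$. If we set $\xi(y)_{v,a}=\mathbf 1[y_v\ge a]$, then $\xi=\int_0^\omega\xi(y^\xi(\theta))\,d\theta$.

### 3.3. Three rounds of lift-and-project

Let $K^0_p$ be the cone of summaries. We use two kinds of *tests*.

- The price test $(v,a)$ has the two outcomes $\xi_{v,a}=0$ and $\xi_{v,a}=\omega$.
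- The residue test $(v,k)$ has $p$ outcomes. Outcome $j$ states that the sketch of $\nu_v$ at level $k$ vanishes outside residue $j$.

Let $K_p^{i+1}$ consist of the summaries that, for every test, can be written as a sum of elements of $K^i_p$, one satisfying each outcome. Then $K_p^{i+1}\subseteq K_p^i$. An outcome says that some nonnegative linear functions vanish, so it is inherited by summands.

From now on let
$$\Lambda=1000L^2J^6,\qquad\varepsilon=4/\Lambda.$$

**Definition 7.** The polytope $\Omega$ consists of the pairs $(\xi,\pi)$ that, for each of the first $5L^4J^2\Lambda$ primes $p$, extend to a summary in $K^3_p$ of mass $1$.

**Lemma 8.** *$\Omega$ contains $(\xi(y),h(y))$ for every $y\in\mathcal Y$. It is the projection of a linear system whose size and construction time are polynomial in $N$, $P$ and $L$, once the input has been read.*

**Proof.** Given $y$, let $\nu_{v,y_v}$ be a unit mass at $b_v^y$ and let the other $\nu_{v,a}$ vanish. Let $\mu_e$ be a unit mass at $(b^y_v,b^y_w)$. Put $\psi_e=(f_e/C)\mu_e$, with $f$ from Lemma 3(b) for $\eta'=\eta$. This is a local system for every $p$. Its summary satisfies an outcome of every test, so it lies in every $K^i_p$.

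To encode a measure on $I$, read the bits of $t$ starting from the most significant one, and keep the current prefix modulo $p$ as a state. The elements of $I$ correspond to the paths of a layered graph with $O(Lp)$ arcs. A measure induces a nonnegative flow in this graph, and every such flow decomposes into paths. The mass, the sketch and the first moment are linear in the flow.

For pairs, keep both residues and the number
$$g_k=\lfloor t'/2^k\rfloor-\lfloor t/2^k\rfloor-\lfloor\tau_e/2^k\rfloor,$$
truncated to $[-1,2]$. The difference $g_{k-1}-2g_k$ lies in $[-2,1]$ and is determined by the next bits. Thus the conditions $g_k\ge2$ and $g_k\le-1$ persist, and the truncated value can be updated correctly. At the end it gives the sign of $t'-t-\tau_e$. This encodes $\psi_e$ and $\mu_e-\psi_e$ by flows on $O(Lp^2)$ arcs.

Conditions (L1)–(L3) are linear in these flows. Each of the three rounds uses $O(NP+NLp)$ copies of the previous system. The number and the magnitude of the primes are polynomial. □

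## 4. Exactness

Fix a real vector $\zeta$ indexed like $\xi$, and put
$$\lambda=\max_{y\in\mathcal Y}\big(h(y)-\zeta\cdot\xi(y)\big),$$
$$G(y,b)=\lambda+\zeta\cdot\xi(y)-y\cdot b,\qquad M(y)=G(y,b^y).$$
Then $G(y,b)\ge M(y)\ge0$ on $\mathcal Y\times U$, and $\min M=0$. By (3), $G$ is submodular. As it is also nonnegative, its value at a join or a meet of pairs is at most the sum of its values at those pairs.

For a summary $z$ define the linear function
$$\operatorname{gap}(z)=\lambda\omega+\zeta\cdot\xi-\pi.$$
We will show that it is nonnegative on $K_p^3$ for one of the primes of Definition 7.

### 4.1. Choice of the prime

For $0\le k<L$ let $r_k=2^{k-1}$. For $u\in V$ and $|a|\le P$ define the *anchor*
$$y^{k,u,a}=\bigwedge\{y\in\mathcal Y:\ y_u\ge a,\ M(y)<r_k/N^2\},\tag{4}$$
provided that the set is nonempty. It is nonempty for $a=-P$. The meet is attained by at most $N$ members, one per coordinate. Therefore
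$$M(y^{k,u,a})\le r_k/N.\tag{5}$$

Let $B$ be the set of all coordinates of the vectors $b^y$, where $y$ is an anchor. Then $1\le|B|\le LN^2(2P+1)\le LJ$. By Lemma 5, one of the primes of Definition 7 is good for $B$. Fix it, and drop the subscript $p$.

The distance $d$ to $B$ is itself 1-Lipschitz, so $d/2\le\tilde d\le3d/2$. Define
$$\rho_v=\nu_v[\tilde d],\qquad\rho=\sum_{v\in V}\rho_v.$$
These are nonnegative linear functions of the summary. If a nonnegative measure $\mu$ has the same sketch as $\nu_v$, and $\varphi$ is 1-Lipschitz, then Lemma 5 gives
$$\mu[d]\le2\rho_v,\qquad|\mu[\varphi]-\nu_v[\varphi]|\le\varepsilon(\mu[d]+\nu_v[d])\le4\varepsilon\rho_v.\tag{6}$$
We will repeatedly use that each node meets at most $2N$ arcs of $E$.

### 4.2. Two estimates

The first estimate bounds what a solution can gain from the sketching error.

**Lemma 9.** *Every $z\in K^0$ satisfies*
$$\operatorname{gap}(z)\ge\int_0^\omega M(y^\xi(\theta))\,d\theta-4J\varepsilon\rho(z).$$

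**Proof.** Take a local system with summary $z$, and let
$$b_v(\theta)=\max\{t:\nu_v([t,\infty))>\theta\}$$
be the decreasing quantile function of $\nu_v$. The rearrangement inequality gives $\pi\le\int_0^\omega y^\xi(\theta)\cdot b(\theta)\,d\theta$.

For $e=(v,w)$, the quantile function of $\mu_e^w$ exceeds that of $\mu_e^v$ by at most $\tau_e$. For two measures of equal mass on the line, the $L^1$ distance between their quantile functions is the largest difference between their integrals of a 1-Lipschitz function. So (6) yields
$$\sum_{e=(v,w)}\int_0^\omega\big(b_w(\theta)-b_v(\theta)-\tau_e\big)^+d\theta\le8N\varepsilon\rho.$$
For any $y\in\mathcal Y$ and $b\in\mathbb R^V$, the flow of Lemma 3(b) with $\eta'=0$ gives
$$y\cdot b=\sum_ef_e(b_w-b_v)\le h(y)+C\sum_e(b_w-b_v-\tau_e)^+.$$
Hence $\pi\le\int_0^\omega h(y^\xi(\theta))\,d\theta+8NC\varepsilon\rho$. Since $8NC=4J$, the claim follows. □

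The second estimate uses (L3). Up to the sketching error, a demand can lie above $b^y$ only if some price lies above $y$, and likewise below.

**Lemma 10.** *For every local system, $y\in\mathcal Y$, $v\in V$ and $r>0$,*
$$r\,\nu_v\{t\ge b^y_v+r\}\le Jr\max_{u\in V}\xi_{u,y_u+1}+14NJ\varepsilon\rho,\tag{7}$$
$$r\,\nu_v\{t\le b^y_v-r\}\le Jr\max_{u\in V}(\omega-\xi_{u,y_u})+14NJ\varepsilon\rho.\tag{8}$$

**Proof.** Let $\chi$ be nondecreasing and 1-Lipschitz, with $\chi(0)=0$. Put $\varphi_u(t)=\chi(t-b^y_u)$ for $u\in V\cup\{0\}$.

On the support of $\psi_e$, where $e=(u,w)$, we have $t'-t=\tau_e\ge b^y_w-b^y_u$, and so $\varphi_w(t')\ge\varphi_u(t)$. By (L3), Lemma 5 and (6),
$$|\sigma_u[\varphi_u]|\le\varepsilon\,|\sigma_u|[d]\le\varepsilon(2NC+C)\,2\rho_u\le6NC\varepsilon\rho_u.$$
Summing over $u\in V$ and grouping the terms by arc, we obtain
$$\sum_{u,a}(a-\eta)\,\nu_{u,a}[\varphi_u]\ge-6NC\varepsilon\rho.$$

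Now take $f$ from Lemma 3(b) for $y$ and some $\eta'$. If $f_e>0$, then $e=(u,w)$ is tight at $b^y$, so $\varphi_w(t')\le\varphi_u(t)$ on the support of $\mu_e$. By (6),
$$\sum_u(y_u-\eta')\,\nu_u[\varphi_u]=\sum_{e=(u,w)}f_e\big(\nu_w[\varphi_w]-\nu_u[\varphi_u]\big)\le8NC\varepsilon\rho.$$
Subtraction gives
$$(\eta-\eta')\sum_u\nu_u[\varphi_u]\le\sum_{u,a}(a-y_u)\,\nu_{u,a}[\varphi_u]+14NC\varepsilon\rho.\tag{9}$$

For (7), choose $\eta'=0$ and $\chi(t)=\min\{r,t^+\}$. The left side of (9) is at least $\eta r\,\nu_v\{t\ge b_v^y+r\}$. The sum on the right is at most $2Pr\sum_u\xi_{u,y_u+1}$.

For (8), choose $\eta'=2\eta$ and $\chi(t)=-\min\{r,(-t)^+\}$. The left side is at least $\eta r\,\nu_v\{t\le b^y_v-r\}$. The sum on the right is at most $2Pr\sum_u(\omega-\xi_{u,y_u})$.

In both cases multiply by $1/\eta=2N$. □

### 4.3. The sketching error never pays

**Theorem 11.** *For the prime chosen in Section 4.1, $\operatorname{gap}(z)\ge0$ for every $z\in K^3$.*

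**Proof.** Write $\rho=\rho(z)$. If $\rho=0$, Lemma 9 applies directly, so assume $\rho>0$. Put
$$\alpha=\frac1{108NL^2J},\qquad\Theta=15NJ\varepsilon.$$
Since $J^2\ge16N^4$, we have $\varepsilon\le1/(4000N^4L^2J^4)$. Therefore
$$2\Theta\le\frac{\alpha}{N^2J^2}.\tag{10}$$
We use three tests to extract a summand of $z$ on which $M$ is large.

*Step 1: a heavy cell away from $B$.* Call a cell of level $k$ *admissible* if all its points satisfy $d\ge2r_k$ and some point satisfies $d<8r_k$. Its index is within $4$ of some $\lfloor\beta/2^k\rfloor$ with $\beta\in B$. So it is near, and there are at most $9L|B|\le9L^2J$ admissible cells.

Every $t\notin B$ lies in an admissible cell of a level $k$ with $d(t)<8r_k$. Indeed, choose $k$ with $2^k\le\max\{1,d(t)/2\}<2^{k+1}$. All points of the cell of $t$ are then at distance at least $d(t)-2^k+1\ge2^k$ from $B$.

Take a local system for $z$. We have $\sum_v\nu_v[d]\ge2\rho/3$. By averaging, there are a node $v$ and an admissible cell $Q$, say of level $k$, such that
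$$r\,\nu_v(Q)\ge\alpha\rho,\qquad\text{where } r=r_k.$$

Apply the residue test $(v,k)$. Let $z_1\in K^2$ be the summand for the residue of $Q$. Its mass $\omega_1$ equals the corresponding entry of the sketch of $\nu_v$, so $r\omega_1\ge\alpha\rho$.

Let $z'$ be $z_1$ or a summand of $z_1$, and consider any local system for $z'$. Then $\rho(z')\le\rho$. As the prime is good, all mass of $\nu'_v$ outside $Q$ lies where $d>2\Lambda r$. Since $\nu_v'[d]\le2\rho$, this gives
$$r\,\nu'_v(Q)\ge r\omega'-\varepsilon\rho.\tag{11}$$

*Step 2: a high price.* Each anchor $y$ of level $k$ has $b^y_v\in B$. So it is either *low*, meaning $b^y_v\le\min Q-2r$, or *high*, meaning $b^y_v\ge\max Q+2r$. We claim that there are $u\in V$ and $|a|\le P$ such that $y^{k,u,a}$ is high or undefined, and
$$Jr\,\xi_{u,a}(z_1)\ge r\omega_1-\Theta\rho.\tag{12}$$

If no anchor of level $k$ is low, take $a=-P$ and any $u$.

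Otherwise let $y^*$ be the join of all low anchors of level $k$. It is the join of at most $N$ of them. Let $b$ be the join of the corresponding vectors $b^y$. Then $b_v\le\min Q-2r$, and (5) gives
$$h(y^*)-y^*\cdot b\le G(y^*,b)\le r.$$
By Lemma 3(a), $b_v^{y^*}\le\min Q-r$. Apply (7) to $z_1$ and $y^*$, and use (11). This gives (12) for some $u$ and $a=y_u^*+1$. The right side of (12) is positive by (10), so $a\le P$. If $y^{k,u,a}$ is defined, its coordinate $u$ exceeds $y^*_u$, so it is not low. The claim follows.

Apply the price test $(u,a)$ to $z_1$. Let $z_2\in K^1$ be the summand in which $\xi_{u,a}$ equals the mass. That mass is $\omega_2=\xi_{u,a}(z_1)$.

*Step 3: a conflicting low price.* We find a summand $z_3\in K^0$ of $z_2$ such that
$$Jr\omega_3\ge r\omega_2-\Theta\rho,\tag{13}$$
and such that all threshold vectors of $z_3$ satisfy $M\ge r/N^2$.

If $y^{k,u,a}$ is undefined, every $y\in\mathcal Y$ with $y_u\ge a$ has $M(y)\ge r/N^2$. We then take $z_3=z_2$.

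Otherwise $y'=y^{k,u,a}$ is high. By (8) and (11), applied to $z_2$ and $y'$, some node $w$ satisfies
$$Jr\big(\omega_2-\xi_{w,y'_w}(z_2)\big)\ge r\omega_2-\Theta\rho.$$
Apply the price test $(w,y'_w)$ to $z_2$, and let $z_3$ be the summand with $\xi_{w,y'_w}=0$. Then (13) holds. Each threshold vector $y$ of $z_3$ has $y_u\ge a$ and $y_w<y'_w$. By (4), $M(y)\ge r/N^2$.

*Conclusion.* From (12), (13) and $J\ge4$ we get $r\omega_3\ge(\alpha/J^2-\Theta)\rho$. Apply Lemma 9 to $z_3$ and to $z-z_3\in K^0$, and add:
$$\operatorname{gap}(z)\ge\frac{r\omega_3}{N^2}-4J\varepsilon\rho\ge\Big(\frac\alpha{N^2J^2}-2\Theta\Big)\rho\ge0.\qquad\square$$

Call a polytope an *exact model* of $h$ on $\mathcal Y$ if it contains all points $(\xi(y),h(y))$ with $y\in\mathcal Y$, and each of its points $(\xi,\pi)$ satisfies $y^\xi(\theta)\in\mathcal Y$ and
$$\xi=\int_0^1\xi(y^\xi(\theta))\,d\theta,\qquad\pi\le\int_0^1h(y^\xi(\theta))\,d\theta.\tag{14}$$

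**Corollary 12.** *$\Omega$ is an exact model of $h$ on $\mathcal Y$.*

**Proof.** Only the inequality in (14) remains to be shown. Let $(\xi,\pi)\in\Omega$. Maximize the expectation of $h(y)$ over the distributions on $\mathcal Y$ under which $\xi(y)$ has mean $\xi$. This linear program is feasible. By duality its value is
$$\min_\zeta\Big(\zeta\cdot\xi+\max_{y\in\mathcal Y}\big(h(y)-\zeta\cdot\xi(y)\big)\Big),$$
which is at least $\pi$ by Theorem 11.

Among the optimal distributions, take one that maximizes the expectation of $(\sum_vy_v)^2$. Suppose that its support contains two incomparable vectors. Moving equal mass from them to their join and meet preserves feasibility and optimality, and increases this expectation. So the support is a chain, and the distribution is that of $y^\xi(\theta)$ for uniform $\theta$. □

### 4.4. Removing the dependence on the demand data

We use the following result of Frank and Tardos [11]. Given a nonzero $\tau\in\mathbb Q^E$ and an integer $R\ge2$, one can compute in polynomial time nonzero integer vectors $g^1,\dots,g^l$, with $l\le|E|$, and numbers $\lambda_i>0$ such that
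$$\tau=\sum_i\lambda_ig^i,\qquad\|g^i\|_\infty\le2^{O(|E|^2)}R^{|E|},\qquad\lambda_i\|g^i\|_\infty\le\lambda_{i-1}/R\quad(i\ge2).$$
If $a$ is an integer vector with $\|a\|_1\le R-1$, then $\sum_{j>i}\lambda_j|a\cdot g^j|<\lambda_i$. Hence $a\cdot\tau$ has the sign of the first nonzero number $a\cdot g^i$, and is zero if there is none.

**Proof of Theorem 2.** If $\tau=0$, then $U=\{0\}$ and Corollary 12 gives an exact model with $L=1$. Otherwise apply the decomposition with $R=N+2$. Put
$$\kappa_1=1,\qquad\kappa_i=\frac{\kappa_{i-1}}{R\|g^i\|_\infty},\qquad\tau^j=\sum_{i\le j}\frac{\kappa_i}{\kappa_j}\,g^i.$$
Each $\tau^j$ is integer, with bit length polynomial in $N$. The ratios $\lambda_i/\kappa_i$ are nonincreasing. Summation by parts therefore gives $\tau=\sum_j\beta_j\tau^j$ with $\beta_j\ge0$. The sign rule also applies to each $\tau^j$. So, for integer $a$ with $\|a\|_1\le N+1$, the inequality $a\cdot\tau\ge0$ implies $a\cdot\tau^j\ge0$.

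Let $U_j$ and $h_j$ be defined by $\tau^j$ in place of $\tau$. For a given $y$, take an optimal basis of $\max_{b\in U}y\cdot b$. It is a spanning tree of tight arcs that supports a dual flow $f\ge0$. The slack of any other arc is a signed sum of $\tau$ along a cycle with at most $N+1$ arcs. Hence the same basis is feasible, and so optimal, for each $\tau^j$. It follows that each $U_j$ is nonempty and
$$h(y)=f\cdot\tau=\sum_j\beta_jh_j(y).$$

Each $U_j$ has the same recession cone as $U$, so it is bounded. After an integer translation it lies in $[0,2^L-1]^V$, with $L$ polynomial in $N$. A translation adds a linear function of $y$ to $h_j$. This is accounted for by adding to $\pi$ the same function of
$$\bar y(\xi)=\int_0^1y^\xi(\theta)\,d\theta,\qquad\text{that is,}\quad\bar y_v(\xi)=-P+\sum_{a=-P+1}^P\xi_{v,a}.$$
Lemma 8 and Corollary 12 thus give an exact model $\Omega_j$ of $h_j$, of size polynomial in $N$ and $P$. The threshold vectors depend only on $\xi$. Therefore
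$$\Omega^*=\Big\{\Big(\xi,\sum_j\beta_j\pi_j\Big):(\xi,\pi_j)\in\Omega_j\text{ for all }j\Big\}$$
is an exact model of $h$.

For an exact model and every $s$,
$$W(s)=\max\{\pi-s\cdot\bar y(\xi):(\xi,\pi)\in\Omega^*\}.$$
Indeed, (14) bounds the right side by $W(s)$, and the points $(\xi(y),h(y))$ give the reverse inequality. In the dual of this linear program, $s$ enters only through right-hand sides and an additive term, both affine in $s$. The dual constraints, together with the requirement that the dual objective be at most $\lambda$, are a formulation of $W$. □

## 5. Applications

### 5.1. Few distinct costs

**Corollary 13.** *Let $Y$ be a box whose endpoints are rational and have at most $\kappa$ distinct absolute values. Then $W$ has a formulation of size $(N+1)^{O(\kappa)}$. For fixed $\kappa$ it can be constructed in polynomial time.*

**Proof.** We may assume $\kappa\le2N$. Let $\gamma\in\mathbb Q_+^\kappa$ list the absolute values. Consider the cone of all $\gamma'$ such that $a\cdot\gamma'\ge0$ for every integer $a$ with $\|a\|_\infty\le N+1$ and $a\cdot\gamma\ge0$. It lies in the nonnegative orthant. By Cramer's rule its extreme rays have integer generators with entries at most $\kappa!(N+1)^\kappa$. For fixed $\kappa$ they can be enumerated in polynomial time. Write $\gamma=\sum_j\beta_j\gamma^j$ with at most $\kappa$ generators and $\beta_j\ge0$.

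Replacing $\gamma$ by $\gamma^j$ gives a nonempty integer box $Y^j$. For $S\subseteq V$, let $y(S)$ and $y^j(S)$ be the vertices of $Y$ and $Y^j$ that take the upper endpoints on $S$ and the lower endpoints elsewhere.

In an optimal basis for $h(y(S))$, each tree arc carries plus or minus the sum of $y(S)$ over a set of nodes. This flow has the form $a\cdot\gamma$ with $a$ integer and $\|a\|_\infty\le N$. It stays nonnegative for $\gamma^j$, so the basis stays optimal. Hence $h(y(S))=\sum_j\beta_jh(y^j(S))$.

Let $\Omega_j$ be an exact model of $h$ on the integer points of $Y^j$. For $\alpha\in[0,1]^V$, let $\xi^j(\alpha)_{v,a}$ equal $1$ up to the lower endpoint of $Y^j$, then $\alpha_v$ up to the upper endpoint, and $0$ beyond. Its threshold vectors are $y^j(\{v:\alpha_v>\theta\})$. Now maximize
$$\sum_j\beta_j\big(\pi_j-s\cdot\bar y(\xi^j(\alpha))\big)\quad\text{subject to}\quad(\xi^j(\alpha),\pi_j)\in\Omega_j\ \text{ for all }j.$$
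By (14) the value is at most $W(s)$. Equality is attained at a binary $\alpha$, because (2) has a maximizer at a vertex of $Y$. Dualize as before. □

### 5.2. Budgeted and correlated deviations

**Theorem 14.** *The worst-case cost (1) has a formulation of size polynomial in $m$ and $P$ if the reallocation costs are integers at most $P$. It has one of size $(m+1)^{O(\kappa)}$ if they are rational and take at most $\kappa$ distinct values. Both bounds are independent of $\tilde b$, $D$, $\Delta$ and $\Gamma$.*

**Proof.** We may assume that $\Gamma\le m$ is an integer. For $0\le i<j\le m+1$, consider the block of periods $i+1,\dots,\min\{j,m\}$. Impose on it the deviation bounds and the correlation constraints inside the block. Add $\delta_j=0$ if $j\le m$, and add $|\delta_{i+1}|\le\Delta(i+1)$ if $1\le i<m$.

These are difference constraints with integer data, and $\delta=0$ satisfies them. The cost is convex, so the integrality of $\delta$ can be dropped. The worst-case cost $W_{ij}(s)$ of the block therefore has the form (2). The empty block has cost zero.

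A realization belongs to $U_{\Gamma\Delta}$ exactly when there is a sequence $0=i_0<\dots<i_l=m+1$ such that every block satisfies its constraints and $\sum_q(i_q-i_{q-1}-1)\le\Gamma$. The interior indices are the periods whose deviation is held at zero. Hence (1) is the value of a longest path in an acyclic graph with nodes $(i,g)$, where $g$ is the budget used. It is at most $\lambda$ if and only if there are numbers $\lambda_{ij}$ and $\phi_{i,g}$ with
$$\lambda_{ij}\ge W_{ij}(s),\qquad\phi_{0,0}=0,\qquad\phi_{j,g+j-i-1}\ge\phi_{i,g}+\lambda_{ij},\qquad\lambda\ge\phi_{m+1,g},$$
where all second indices of $\phi$ lie in $\{0,\dots,\Gamma\}$. Replace each of the $O(m^2)$ conditions $\lambda_{ij}\ge W_{ij}(s)$ by the formulation of Theorem 2 or Corollary 13. □

For polynomially bounded $P$ or fixed $\kappa$, substituting $s=Ax$ turns the robust problem of [19] into a compact mixed integer program. Its only integer variables are the shift variables.

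### 5.3. Transshipments over time

Consider a network with finite capacities $u_e>0$, rational transit times $\tau_e\ge0$, a rational horizon $T$, sources $S^+$ and sinks $S^-$. A supply vector $z$ is nonnegative on $S^+$, nonpositive on $S^-$, and has sum zero.

By a theorem of Klinz, $z$ can be routed within time $T$ if and only if $z(X)\le o(X)$ for every set $X$ of terminals. Here $o(X)$ is the minimum of
$$\operatorname{cap}(b)=\sum_{e=(v,w)}u_e(b_w-b_v-\tau_e)^+$$
over the node labels $0\le b\le T$ with $b=0$ on $S^+\cap X$ and $b=T$ on $S^-\setminus X$. See [12] and [23, Sections 3 and 4, Theorem 7.2].

**Corollary 15.** *Suppose that the capacities are polynomially bounded integers, or are rational with a bounded number of distinct values. Then the polytope of feasible supplies is the projection of a linear system of size polynomial in the number of nodes and arcs, independently of the transit times and the horizon.*

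**Proof.** Let $H=\sum_eu_e$. The function $\operatorname{cap}$ is $H$-Lipschitz in each coordinate. So the conditions $b_i=0$ and $b_j=T$ can be replaced by the penalties $Hb_i$ and $H(T-b_j)$. It follows that $\max_X(z(X)-o(X))$ equals
$$z(S^-)+\max_{0\le b\le T}\Big(\sum_{i\in S^+}(z_i-Hb_i)^++\sum_{j\in S^-}(Hb_j-HT-z_j)^+-\operatorname{cap}(b)\Big).$$

We write this maximum in the form (2). A source has $y_i\in[-H,0]$ and $s_i=z_i/H$. A sink has $y_j\in[0,H]$ and $s_j=T+z_j/H$. Other original nodes have price zero. For each arc $e=(v,w)$, add nodes $e'$ and $e''$ with coverage zero, fixed prices $-u_e$ and $u_e$, and the constraints
$$\max\{b_v,b_w-\tau_e\}\le b_{e'}\le T,\qquad b_{e''}=b_v.$$
Feasibility of a supply vector becomes $W(s)\le-z(S^-)$, with $s$ affine in $z$. Apply Theorem 2 or Corollary 13. □

## 6. Large costs

We now show that Theorem 2 fails for unrestricted costs. The following gadget is a version, in terms of potentials, of the counting networks in [8,25]. The use of two oppositely perturbed copies also comes from [8].

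Let $\alpha_1,\dots,\alpha_n>0$ satisfy $\alpha_i\ge\sum_{l<i}\alpha_l$, and put $\alpha_0=0$. The gadget with input $\theta$ has variables $p_i,q_i$ for $-1\le i\le n$, and the difference constraints
$$p_n=\theta,\qquad q_n=0,$$
$$p_{i-1}+\alpha_i\ge\max\{p_i,q_i\},\qquad q_{i-1}\le\min\{p_i,q_i\}\qquad(0\le i\le n).$$
With $r_i=p_i-q_i$, its cost is $r_{-1}+\sum_{i=1}^n2^{i-1}(r_{i-1}+2\alpha_i)$.

**Lemma 16.** *The minimum cost of the gadget is*
$$\Psi_\alpha(\theta)=\sum_{\sigma\in\{\pm1\}^n}|\theta-\sigma\cdot\alpha|.$$
*It is attained with all variables at most $|\theta|+\sum_i\alpha_i$ in absolute value. If $\theta=\sigma\cdot\alpha$, every minimizer has $r_i=\sigma_{i+1}\sum_{l=1}^i\sigma_l\alpha_l$ for $1\le i<n$.*

**Proof.** Let $\Psi_i$ be the analogous sum for $\alpha_1,\dots,\alpha_i$, with $\Psi_0(r)=|r|$. These functions are even, and $\Psi_{i-1}(t)=2^{i-1}t$ for $t\ge\alpha_i$. Hence
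$$\Psi_i(r)=g_i(|r|-\alpha_i),\qquad\text{where } g_i(t)=\Psi_{i-1}(t)+2^{i-1}(t+2\alpha_i).$$
The function $g_i$ is nondecreasing, and it is strictly increasing for $t\ge-\sum_{l<i}\alpha_l$.

The constraints imply $r_{i-1}\ge|r_i|-\alpha_i$. Thus $\Psi_i(r_i)\le g_i(r_{i-1})$ and $\Psi_0(r_0)\le r_{-1}$. Adding these inequalities shows that the cost is at least $\Psi_\alpha(\theta)$. Making the displayed constraints tight attains this value, within the stated bounds.

Finally, suppose that $r_i=\pm\sum_{l=1}^i\sigma_l\alpha_l$. Then $|r_i|-\alpha_i=\sigma_i\sum_{l=1}^{i-1}\sigma_l\alpha_l$, which lies where $g_i$ is strictly increasing. A minimizer must give $r_{i-1}$ this value. The last claim follows by induction from $i=n$. □

**Theorem 17.** *When the costs are given in binary, computing $W(0)$ is NP-hard. Moreover, for infinitely many $N$ there are instances with integer data of $O(N)$ bits each for which every formulation of $W$ has $2^{\Omega(\sqrt N)}$ inequalities.*

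**Proof.** We start from the NP-complete problem of deciding whether $\sigma\cdot a=a_0$ has a solution $\sigma\in\{\pm1\}^n$, for integer $a$ and $a_0$. Let $Z=2^n$ and $\alpha=(1,2,\dots,2^{n-1})$. The numbers $\sigma\cdot\alpha$ are the odd integers of $[-Z,Z]$. Comparing values at zero and slopes shows that on this interval
$$2\Psi_\alpha(\theta)=Z^2+\theta^2-\operatorname{dist}(\theta,2\mathbb Z)^2.$$

Put $\epsilon=1/(2+2|a_0|+2\|a\|_1)$. For $\theta,\theta'\in[-Z,Z]$ define
$$\Phi=2\theta\theta'-\Psi_{\alpha+\epsilon a}(\theta+\epsilon a_0)-\Psi_{\alpha-\epsilon a}(\theta-\epsilon a_0)-2\Psi_\alpha(\theta').$$
Using $|t-t'|+|t+t'|=2\max\{|t|,|t'|\}$, we obtain
$$\begin{aligned}\Phi+2Z^2={}&\operatorname{dist}(\theta,2\mathbb Z)^2+\operatorname{dist}(\theta',2\mathbb Z)^2-(\theta-\theta')^2\\&-2\sum_\sigma\big(\epsilon|\sigma\cdot a-a_0|-|\theta-\sigma\cdot\alpha|\big)^+.\end{aligned}$$
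The right side is at most $2$. Equality holds exactly when $\theta=\theta'=\sigma\cdot\alpha$ for a solution $\sigma$ of the equation.

We realize $\Phi/2$, up to a known additive constant, as an instance of (2).

- One node has demand $\theta$ and price $\theta'$.
- The first two gadgets are placed on demands. Each of their variables is the demand of a new node, whose price is fixed to the coefficient of that variable in the objective.
- The third gadget is placed on prices, with the demands fixed in the same way.

All gadget variables are restricted to $[-3Z,3Z]$. By Lemma 16, maximizing over them gives $\Phi/2$ plus the constant. Scaling $U$ and $Y$ makes the data integer. The instance has $\Theta(n)$ nodes, and NP-hardness follows.

For the second claim we encode the correlation polytope in one equation, in the manner of [21]. Take binary variables $X_i$ for $1\le i\le k$, and $X_{ij},X'_{ij}$ for $i<j$. The equations
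$$X_i+X_j-2X_{ij}-X'_{ij}=0$$
force $X_{ij}=X_iX_j$ and can be satisfied for every choice of the $X_i$. Let $n=2k^2$. Identify these $k^2$ variables with the numbers $(1+\sigma_l)/2$ for odd $l$, and add the equations $\sigma_l=1$ for even $l$. All residuals are integers of absolute value at most $3$. Multiplying the equations by distinct powers of $4$, adding them and clearing denominators gives one equivalent equation $\sigma\cdot a=a_0$, with coefficients of $O(n)$ bits.

Consider the resulting instance. By Lemma 16, before scaling, the third gadget has $r_i=\sum_{l\le i}\sigma_l2^{l-1}$ for odd $i$ in every maximizer of (2) at $s=0$. The even entries of $\sigma$ equal $1$, so the odd entries are affine functions of $y$. Every solution $\sigma$ occurs. Hence the convex hull of the optimal vectors $y$ maps affinely onto the correlation polytope
$$\operatorname{conv}\{(X_iX_j)_{i\le j}:X\in\{0,1\}^k\}.$$

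The convex hull of the optimal vectors $y$ is $-\partial W(0)$. A vector $g$ belongs to $\partial W(0)$ exactly when $g\cdot s-\lambda\le-W(0)$ is valid for the epigraph of $W$. By Farkas' lemma, a formulation of $W$ with $\ell$ inequalities therefore yields an extended formulation of $\partial W(0)$ with at most $\ell+1$ inequalities. Every extended formulation of the correlation polytope has at least $1.5^k$ inequalities [16], a bound that sharpens [9]. Since $N=\Theta(k^2)$, the claim follows. □

## 7. Conclusions

Correlation expressed by difference constraints is compatible with an exact compact formulation of the fully adjustable problem, provided that the second stage is an uncapacitated network flow with integer costs and polynomially bounded prices. The magnitude of the demands has no effect on the size bound. For general networks, the magnitude of the costs can be a real obstacle.

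The polynomial in Theorem 2 has high degree, and we do not propose the formulation as a computational substitute for branch-and-cut. One case also lies between our two bounds. We do not know whether (1) has a formulation of polynomial size when the reallocation costs are exponentially large and take an unbounded number of values. The instances of Theorem 17 use arcs between demand nodes, so they do not decide this case.
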